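\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\gE}{\mathcal{E}}
\newcommand{\gF}{\mathcal{F}}
\newcommand{\gL}{\mathcal{L}}
\newcommand{\gP}{\mathcal{P}}
\newcommand{\gX}{\mathcal{X}}
\newcommand{\hR}{\widehat{\mathcal{R}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Rad}{Rad}

\title{On the Generalization Bound for Multi-modal Contrastive Learning:\\ A Short Proof by Exchange}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Multi-modal contrastive learning (MMCL) trains an image encoder and a text encoder on paired data. Zhang, Wang and Wang (2023) bound the linear probing error of both encoders by $\alpha/(1-\sigma_{k+1}^2)$ plus a finite-sample term, where $\alpha$ is the labeling error, $k$ is the feature dimension, and $\sigma_{k+1}$ is a singular value of the normalized co-occurrence matrix. Their proof reduces the problem to uni-modal theory, which in turn compares the learned features with leading eigenvectors. In this paper, we give a short proof that needs neither step. We project a class indicator onto the span of the features, swap the projection for the indicator, and separately append the residual. Ky Fan's inequality limits the gain from each move. It follows that any encoders with excess loss $\eps$ have error at most $(16\alpha+4\eps)/(1-\sigma_{k+1}^2)$. A standard Rademacher estimate of $\eps$ then gives the full theorem, with explicit constants and with no gap required between the singular values near $\sigma_k$.
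\end{abstract}

\section{Introduction}

Models such as CLIP \citep{clip} learn representations by matching images with captions, and a linear classifier on these representations often predicts labels well. \citet{zww} explain this for the spectral contrastive loss. Their main result (Theorem 3.3 there) states that the $k$-dimensional encoders learned from $n$ pairs satisfy, with probability at least $1-\delta$,
\begin{equation}
\gE(\hat f_V),\ \gE(\hat f_L)\ \lesssim\ \frac{\alpha}{1-\sigma_{k+1}^2}
+\frac{ck}{\Delta_\sigma^2}\left(\hR_{n/3}(\gF)+\sqrt{\frac{\log(2/\delta)}{2n/3}}+\delta\right).
\label{eq:target}
\end{equation}
Here $\Delta_\sigma=\sigma_{\lfloor 3k/4\rfloor}^2-\sigma_k^2$ and $c=(k\kappa+2k\kappa^2+1)^2$. The other symbols are defined in Section~\ref{sec:formulation}.

The existing proof has many stages. It rewrites the loss as a matrix factorization, solves for the optimal encoders, matches them with the optimizers of a uni-modal loss, and then calls two theorems of \citet{haochen}, one for exact minimizers and one for approximate minimizers. Most of the difficulty lies in the second, which shows that approximate minimizers nearly span a block of leading eigenvectors. This is the source of the gap $\Delta_\sigma$.

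The task, however, only asks that the features nearly span the class indicators. We show this directly, by using the indicators themselves to build competitors to the learned features. The contributions are the following.
\begin{itemize}
\item We prove one deterministic inequality that covers exact and approximate minimizers in both modalities (Theorem~\ref{thm:exchange}). Its proof consists of two changes to an orthonormal family, each involving a single vector.
\item We deduce Eq.~\ref{eq:target} in a stronger form (Theorem~\ref{thm:main}): the factor $k/\Delta_\sigma^2$ is replaced by $1/(1-\sigma_{k+1}^2)$, which is never larger, and the additive $\delta$ is removed. Beyond linear algebra, we use only the textbook Rademacher bound and contraction lemma.
\end{itemize}

\section{Related Work}

\textbf{Theory of Spectral Contrastive Learning.} \citet{haochen} analyze a single encoder on a symmetric graph whose normalized adjacency matrix has eigenvalues $\gamma_1\ge\gamma_2\ge\cdots$. In the form recorded by \citet{saunshi}, their bound for excess loss $\eps$ is of order
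\begin{equation}
\frac{\alpha}{1-\gamma_{k'+1}}+\frac{k'\eps}{(\gamma_{k'}-\gamma_{k+1})^2},\qquad k'\le k.
\label{eq:old}
\end{equation}
\citet{saunshi} extend it to linear function classes. \citet[Appendix C]{zhou} treat a weakly supervised graph by projecting away from the feature span and applying the Eckart--Young--Mirsky theorem, again with an eigengap. We follow this line of work in passing from a least-squares fit of the labels to classification error.

\textbf{Trace Criteria.} Optimizing out one encoder to obtain a trace, as in Lemma~\ref{lem:trace}, is a known computation from the work on soft maximal correlation and the H-score \citep{softhgr,hscore}. The closest work in spirit to ours is \citet{zhai}, who control an arbitrary encoder by a trace gap and need no eigengap. Their approximation bound stays positive for an optimal encoder and a perfectly invariant target unless the $(k+1)$-th eigenvalue vanishes, so it does not give Eq.~\ref{eq:target}.

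\textbf{Spectral Clustering and Low-rank Approximation.} For an exact leading eigenspace, our Eq.~\ref{eq:key} is, up to a factor of $4$, the first part of the structure theorem of \citet{psz}; see also \citet[Theorem 1]{macgregor}. Our append step is not new either. It is the observation behind the trace gap of \citet{zhai}, and a form of the reverse Eckart--Young theorem of \citet[Theorem 3.4]{gu}. What we add is the swap step and its combination with the append step, which we have not seen used for this problem.

\section{Generalization Theory by an Exchange Argument}

\subsection{Mathematical Formulation}
\label{sec:formulation}

We keep the setting of \citet{zww}. Positive pairs $(x_v,x_l)$ follow a distribution $\gP_M$ on a finite set $\gX_V\times\gX_L$, with marginals $\gP_V,\gP_L$ of full support. Every image or text $x$ has a label $y(x)\in[r]$, and the labeling error is $\alpha=\Pr[y(x_v)\ne y(x_l)]$. Let $\sigma_1\ge\sigma_2\ge\cdots$ be the singular values, padded with zeros, of the matrix
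\[
(\tilde P_M)_{x_v,x_l}=\frac{\gP_M(x_v,x_l)}{\sqrt{\gP_V(x_v)\gP_L(x_l)}}.
\]
A pair $f=(f_V,f_L)$ of encoders into $\R^k$ has score $q_f(x_v,x_l)=f_V(x_v)^\top f_L(x_l)$ and spectral loss
\[
\gL(f)=-2\,\E_{\gP_M}[q_f]+\E_{\gP_V\otimes\gP_L}[q_f^2].
\]
Its \emph{excess loss} is $\eps(f)=\gL(f)-\min\gL$, the minimum being over all pairs of encoders into $\R^k$. The linear probing error is
\[
\gE(f_V)=\min_{B\in\R^{k\times r}}\Pr\Big[\arg\max_{a\in[r]}\,(f_V(x_v)^\top B)_a\ne y(x_v)\Big],
\]
with any fixed rule for ties, and $\gE(f_L)$ is defined in the same way. A bound with a zero denominator is read as $+\infty$.

For training, $n=3m$ independent positive pairs are divided into $m$ triples. From each triple we keep the first pair, the second text and the third image. This gives independent samples $\xi_1,\dots,\xi_m$ of the form $\xi=(x_v,x_l,x_l^-,x_v^-)$. The learned pair $\hat f$ minimizes, over a model class $\gF$, the unbiased estimate
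\[
\hat\gL(f)=\frac1m\sum_{j=1}^m\ell_f(\xi_j),\qquad
\ell_f(\xi)=-2q_f(x_v,x_l)+\tfrac12q_f(x_v,x_l^-)^2+\tfrac12q_f(x_v^-,x_l)^2.
\]
(The formula printed by Zhang et al.\ omits the factors $\frac12$. Appendix~\ref{app:normalization} covers that version too.) All coordinates of encoders in $\gF$ are bounded by $\kappa$ in absolute value. With independent uniform signs $\rho_j$, the complexity of $\gF$ is
\[
\hR_m(\gF)=\max_{W\in\{V,L\}}\ \max_{x_1,\dots,x_m\in\gX_W}\ \E_\rho\sup_{f\in\gF,\,i\in[k]}\frac1m\sum_{j=1}^m\rho_jf_{W,i}(x_j).
\]
Finally, $\gF$ is assumed to contain a minimizer of $\gL$. This is the expressiveness assumption of \citet[Section 3.3]{zww}, and the theorem of \citet{haochen} that they invoke also requires it. It cannot be dropped, as the class $\gF=\{0\}$ shows.

\subsection{A Trace View of Multi-modal Contrastive Learning}

Norms and inner products below are those of $L^2(\gP_V)$ and $L^2(\gP_L)$. Let $(Tu)(x_l)=\E[u(x_v)\mid x_l]$. In the orthonormal bases of normalized point indicators, $T$ has matrix $\tilde P_M^\top$, so its singular values are the $\sigma_i$. Since conditional expectation is the best least-squares predictor,
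\begin{equation}
D(u):=\|u\|^2-\|Tu\|^2=\min_w\E_{\gP_M}\big(u(x_v)-w(x_l)\big)^2.
\label{eq:D}
\end{equation}
Thus $D$ is a nonnegative quadratic form, and $\sigma_1\le1$.

The only spectral fact we need is the maximum principle of \citet{fan}:
\begin{equation}
\max\Big\{\sum_{i=1}^d\|Tu_i\|^2:\ d\le j,\ u_1,\dots,u_d\text{ orthonormal}\Big\}=s_j:=\sigma_1^2+\dots+\sigma_j^2.
\label{eq:fan}
\end{equation}
Indeed, in an orthonormal eigenbasis $(e_t)$ of $T^*T$, the sum gives $\sigma_t^2$ the weight $\sum_i\langle u_i,e_t\rangle^2$. These weights lie in $[0,1]$ and total $d\le j$, and the choice $u_i=e_i$ attains the maximum.

\begin{lemma}
\label{lem:trace}
Let $S$ be the span of the $k$ coordinate functions of $f_V$. Every orthonormal basis $u_1,\dots,u_d$ of $S$ satisfies $\sum_i\|Tu_i\|^2\ge s_k-\eps(f)$.
\end{lemma}
\begin{proof}
Expanding the coordinates of $f_V$ in this basis gives $q_f(x_v,x_l)=\sum_iu_i(x_v)w_i(x_l)$ for some functions $w_i$. By orthonormality,
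\[
\gL(f)=\sum_i\big(\|w_i\|^2-2\langle Tu_i,w_i\rangle\big)\ \ge\ -\sum_i\|Tu_i\|^2,
\]
with equality when $w_i=Tu_i$. Any orthonormal family of at most $k$ functions, padded with zeros, is an encoder. So $\min\gL=-s_k$ by Eq.~\ref{eq:fan}, and the display is the claim.
\end{proof}

\subsection{Bounding the Downstream Error of Learned Representations}

Lemma~\ref{lem:trace} says that a basis of the features is within $\eps(f)$ of optimal in Eq.~\ref{eq:fan}. We now compare it with two other orthonormal families.

\begin{theorem}[Exchange bound]
\label{thm:exchange}
Every pair $f$ of encoders into $\R^k$ satisfies
\[
\gE(f_V),\ \gE(f_L)\ \le\ \frac{16\alpha+4\eps(f)}{1-\sigma_{k+1}^2}.
\]
\end{theorem}
\begin{proof}
Interchanging the modalities preserves $\alpha$, $\eps=\eps(f)$ and the $\sigma_i$, so it suffices to treat $f_V$. Take any $z\in L^2(\gP_V)$ and write $z=p+h$ with $p\in S$ and $h\perp S$.

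\emph{Swap.} If $p\ne0$, choose an orthonormal basis of $S$ with $u_1=p/\|p\|$. Its other members are orthogonal to $p$ and $h$, hence to $z$. Replacing $u_1$ by $z/\|z\|$ therefore leaves an orthonormal family of size at most $k$. By Lemma~\ref{lem:trace} and Eq.~\ref{eq:fan}, this raises $\sum_i\|Tu_i\|^2$ by at most $\eps$. That is, $D(p)/\|p\|^2\le D(z)/\|z\|^2+\eps$. As $\|p\|\le\|z\|$,
\begin{equation}
D(p)\le D(z)+\eps\|p\|^2.
\label{eq:swap}
\end{equation}

\emph{Append.} If $h\ne0$, adding $h/\|h\|$ to an orthonormal basis of $S$ gives an orthonormal family of size at most $k+1$. Hence $s_k-\eps+\|Th\|^2/\|h\|^2\le s_{k+1}$, that is,
\begin{equation}
(1-\sigma_{k+1}^2)\|h\|^2\le D(h)+\eps\|h\|^2.
\label{eq:append}
\end{equation}

Eqs.~\ref{eq:swap} and \ref{eq:append} are trivial when $p=0$ and $h=0$, respectively. Since $h=z-p$ and $D$ is a nonnegative quadratic form, $D(h)\le2D(z)+2D(p)$. Together with $\|p\|^2+\|h\|^2=\|z\|^2$, this gives
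\begin{equation}
(1-\sigma_{k+1}^2)\|h\|^2\le4D(z)+2\eps\|z\|^2.
\label{eq:key}
\end{equation}

Apply this to the class indicators $z_a=\one[y(\cdot)=a]=p_a+h_a$. We have $\sum_a\|z_a\|^2=1$, and taking $w=\one[y(\cdot)=a]$ in Eq.~\ref{eq:D} gives $\sum_aD(z_a)\le2\alpha$. The functions $p_a$ lie in $S$, so they are the scores of a linear probe. If this probe assigns label $b$ to a point $x$ of class $a\ne b$, then $h_a(x)-h_b(x)=1-p_a(x)+p_b(x)\ge1$, so $h_a(x)^2+h_b(x)^2\ge\frac12$. Therefore
\[
\gE(f_V)\le2\sum_a\|h_a\|^2\le\frac{2(8\alpha+2\eps)}{1-\sigma_{k+1}^2}.\qedhere
\]
\end{proof}

The finite-sample guarantee follows by inserting an estimate of $\eps(\hat f)$.

\begin{theorem}[Generalization]
\label{thm:main}
In the setting of Section~\ref{sec:formulation}, let $\delta\in(0,1)$ and $c=(k\kappa+2k\kappa^2+1)^2$. With probability at least $1-\delta$,
\begin{equation}
\gE(\hat f_V),\ \gE(\hat f_L)\ \le\ \frac{16\alpha}{1-\sigma_{k+1}^2}
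+\frac{16c}{1-\sigma_{k+1}^2}\left(\hR_{n/3}(\gF)+\sqrt{\frac{\log(2/\delta)}{2n/3}}\right).
\label{eq:main}
\end{equation}
In particular, Eq.~\ref{eq:target} holds with implied constant $16$.
\end{theorem}

The estimate of $\eps(\hat f)$ is a routine Rademacher calculation that involves neither the labels nor the spectrum. It is given in full in Appendix~\ref{app:main}. The last assertion holds because $0\le\Delta_\sigma\le1-\sigma_{k+1}^2\le1$, so that $1/(1-\sigma_{k+1}^2)\le k/\Delta_\sigma^2$.

\subsection{Discussion}

The argument differs from the earlier ones in three respects.
\begin{itemize}
\item[1)] No eigenvector recovery. Proofs of bounds like Eq.~\ref{eq:old} choose a cutoff $k'$, approximate the labels by the first $k'$ eigenvectors, and then approximate these eigenvectors by the features. Here the spectrum enters only through the two numbers $s_k$ and $s_{k+1}$. There is no cutoff to choose, and Eq.~\ref{eq:main} stays finite when $\Delta_\sigma=0$, provided that $\sigma_{k+1}<1$.
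\item[2)] No reduction. We need no formula for the set of minimizers, no uni-modal loss, and no separate theorem for the population optimum.
\item[3)] No adaptation left to the reader. Eq.~\ref{eq:old} concerns a single encoder, and with $k'=\lfloor3k/4\rfloor$ its first term has the index $k'+1$ in place of $k+1$. Deducing Eq.~\ref{eq:target} from it takes further argument, which \citet{zww} do not write out. The exchange argument treats two encoders and gives the index $k+1$ directly.
\end{itemize}

\textbf{Sharpness.} Both coefficients in Theorem~\ref{thm:exchange} are optimal up to absolute constants. Let $x_v=(a_1,a_2)$ be uniform on $\{\pm1\}^2$ and let $x_l=(a_1,\zeta a_2)$, where $\zeta$ is an independent sign of mean $t\in[0,1)$. The singular values are $1,1,t,t$, so $\sigma_{k+1}=t$ for $k=2$. Take $f_L=Tf_V$ coordinatewise. If the label is the second coordinate and $f_V=(1,a_1)$, then $\eps=0$ and $\alpha=(1-t)/2\le(1-t^2)/2$. If the label is the first coordinate and $f_V=(1,a_2)$, then $\alpha=0$ and $\eps=1-t^2$. In both cases the features are independent of the label, so $\gE(f_V)=1/2$.

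\section{Conclusion}

We gave a short proof of the generalization theorem of \citet{zww}. Features with small excess loss gain little when one direction is swapped for a class indicator, and little more than $\sigma_{k+1}^2$ when a direction is appended. These two facts force the features to approximate the indicators, and they yield the theorem with a smaller finite-sample term.

\appendix

\section{Proofs}

\subsection{Proof of Theorem~\ref{thm:main}}
\label{app:main}

For a family $(g_f)_{f\in\gF}$ of real functions and a sample $\xi_1,\dots,\xi_m$, write
\[
\Rad(g_f)=\E_\rho\sup_{f\in\gF}\frac1m\sum_{j=1}^m\rho_jg_f(\xi_j).
\]
This quantity is subadditive in $g_f$ and is unchanged when $g_f$ is negated. We use two standard facts \citep[Theorem 3.3 and Lemma 5.7]{mohri}.
\begin{itemize}
\item[(i)] If the $\xi_j$ are i.i.d.\ and all $g_f$ take values in one interval of length $K$, then with probability at least $1-\delta/2$, every $f$ satisfies
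\[
\E g_f-\frac1m\sum_jg_f(\xi_j)\le2\,\E\Rad(g_f)+K\tau,\qquad\text{where }\tau=\sqrt{\frac{\log(2/\delta)}{2m}}.
\]
\item[(ii)] If $\phi$ is $\Lambda$-Lipschitz on an interval containing all values of the $g_f$, then $\Rad(\phi\circ g_f)\le\Lambda\Rad(g_f)$.
\end{itemize}

\begin{proof}
Put $R=\hR_m(\gF)$ and $\beta=k\kappa^2$. Then $|q_f|\le\beta$, and $\ell_f$ takes values in an interval of length $K=4\beta+\beta^2$. By polarization,
\[
q_f=\sum_{i=1}^k\Big(\tfrac14(f_{V,i}+f_{L,i})^2-\tfrac14(f_{V,i}-f_{L,i})^2\Big).
\]
On any sample $\Rad(f_{V,i}\pm f_{L,i})\le2R$, and $t\mapsto t^2/4$ is $\kappa$-Lipschitz on $[-2\kappa,2\kappa]$. By (ii), each of the three scores in $\ell_f$ has $\Rad(q_f)\le4k\kappa R$. Since $t\mapsto t^2/2$ is $\beta$-Lipschitz on $[-\beta,\beta]$, a second use of (ii) gives $\Rad(\ell_f)\le(2+2\beta)\cdot4k\kappa R$.

Let $f^*\in\gF$ minimize $\gL$. Apply (i) to the family $(\ell_f)$, and also to the single function $-\ell_{f^*}$, whose complexity is zero. As $\hat\gL(\hat f)\le\hat\gL(f^*)$, with probability at least $1-\delta$,
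\[
\eps(\hat f)\le\big(\gL(\hat f)-\hat\gL(\hat f)\big)+\big(\hat\gL(f^*)-\gL(f^*)\big)
\le16k\kappa(1+\beta)R+2K\tau\le4c\,(R+\tau).
\]
The last step holds because $c=(k\kappa+2\beta+1)^2$ is at least $4k\kappa(1+\beta)$ and at least $K$. On this event, Theorem~\ref{thm:exchange} gives Eq.~\ref{eq:main} for both encoders.
\end{proof}

\subsection{Normalization of the Empirical Loss}
\label{app:normalization}

\citet{zww} use their empirical loss as an unbiased estimate of $\gL$, which requires the weights $\frac12$ in $\ell_f$. Read literally, with both weights equal to $1$, their loss is $\frac12\hat\gL(\sqrt2f)$ and has expectation $\frac12\gL(\sqrt2f)$. Suppose that $\gF$ is expressive enough to contain a minimizer of this expectation. Then Theorem~\ref{thm:main} applies to the class $\sqrt2\gF$. The rescaling leaves probing errors unchanged and multiplies $\kappa$ and $\hR_m$ by $\sqrt2$. So Eqs.~\ref{eq:target} and \ref{eq:main} hold for that loss as well, with a different absolute constant.

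\end{document}
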